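# On the Convergence of Weighted AdaGrad with Momentum without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Shen proved that AdaUSM, a weighted coordinate-wise AdaGrad with heavy ball or Nesterov momentum, converges at the rate $O(\log T/\sqrt T)$ on smooth non-convex problems. We extend their theorem to all Lipschitz weakly convex objectives, with no change to the algorithm or the noise assumptions. If the subgradients are $\nu$-Hölder continuous, where $\nu=0$ is no restriction, the squared gradient norm of the Moreau envelope decays at the rate $O((\log T)^{r+1/2}/T^{r})$ with
$$r=\max\Big\{\frac14,\ \frac{1+\nu}{6-2\nu}\Big\}.$$
At $\nu=1$ this is the original theorem, with better dependence on the momentum factor. We prove that the exponent is sharp for every $\nu\in[0,1]$. At $\nu=0$ it is attained on a single function of three variables with exact gradients. For unconstrained problems, this answers a question of Alacaoglu, Malitsky and Cevher: diagonal AdaGrad converges on weakly convex functions, but polynomially more slowly than its scalar version.

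## 1 Introduction

Consider the stochastic optimization problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[\tilde f(x,\xi)],$$
where $f$ is bounded below and *$L$-weakly convex*, meaning that $f+\frac L2\|\cdot\|^2$ is convex. Every $L$-smooth function has this property. For a suitable $L$, so does a Lipschitz convex loss composed with a model that has a Lipschitz Jacobian. With the hinge or absolute loss, such a composition is in general not differentiable.

**Adaptive learning rate on smooth problems.** AdaGrad was introduced in [6, 14]. Ward et al. [18] proved the non-convex rate $O(\log T/\sqrt T)$ for its scalar version, AdaGrad-Norm. Zou and Shen [20] obtained the same rate for AdaUSM, which has coordinate-wise learning rates, weighted accumulation and momentum. Later work improved the dependence on momentum for a related scheme [4], allowed unbounded gradients and affine variance [7, 17, 9], exploited coordinate-wise structure [10], and treated heavy tails [11]. All of these results assume a Lipschitz gradient or a generalized form of smoothness. Adaptation to Hölder gradients is known for convex problems [15].

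**Non-smooth problems.** Davis and Drusvyatskiy [3] measured stationarity of weakly convex functions by the gradient of the Moreau envelope. They showed that SGD reduces its squared norm at the rate $O(1/\sqrt T)$, and Mai and Johansson [13] added momentum. Alacaoglu, Malitsky and Cevher [1] proved the rate $O(\log T/\sqrt T)$ for AMSGrad and for AdaGrad-Norm. Their argument needs the learning rates of all coordinates to stay within a constant factor of each other. They left diagonal AdaGrad as an open question [1, Section 4.2 of the arXiv version]. Liu [12] recently treated Adam on general Lipschitz functions, using randomly rescaled steps and a different notion of stationarity.

We determine the convergence exponent of the unmodified coordinate-wise method on the whole range from smooth to weakly convex objectives. Our contributions are as follows.

- We prove the rate $O((\log T)^{r+1/2}/T^r)$ for all weights and momentum parameters covered by [20, Theorem 1]. The algorithm does not need to know $\nu$.
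- In the smooth case we reduce the factors $(1-\mu)^{-3}$ and $(1-\mu)^{-1}$ of [20] to $(1-\mu)^{-2}$ and $(1-\mu)^{-1/2}$.
- For every choice of momentum and power weights, we construct a weakly convex function on which the stationarity measure is at least $ct^{-1/4}$ at every iteration $t$, without noise.
- We show that the exponent $r$ cannot be improved for any $\nu$, already for plain AdaGrad.

## 2 Notations and Preliminaries

**Notations.** Products, quotients and square roots of vectors act on each coordinate. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_D^2=\sum_kD_kx_k^2$. We write $\mathbb E_t$ for the expectation conditioned on the history before the stochastic subgradient $g_t$ is drawn. Put $\Delta=f(x_1)-\inf f$.

**Assumptions.** Let $L,\sigma>0$, $M\ge0$ and $\nu\in[0,1]$.

- **(A0)** $f$ is $L$-weakly convex, $\sigma$-Lipschitz and bounded below.
- **(A1)** $\bar g_t:=\mathbb E_tg_t\in\partial f(x_t)$.
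- **(A2)** $\mathbb E_t\|g_t\|^2\le\sigma^2$.
- **(A3)** $\|u-u'\|\le L\|x-x'\|+M\|x-x'\|^\nu$ for all $u\in\partial f(x)$ and $u'\in\partial f(x')$, with $0^0=1$.

Assumptions (A1) and (A2) are those of [20]. When the oracle satisfies them at every point, they imply the Lipschitz condition in (A0). Assumption (A3) only records how regular $f$ is. It always holds with $\nu=0$ and $M=2\sigma$, and for $L$-smooth $f$ it holds with $M=0$.

For $u\in\partial f(x)$, weak convexity and integration of (A3) along a segment give
$$-\tfrac L2\|y-x\|^2\le f(y)-f(x)-\langle u,y-x\rangle\le\omega(\|y-x\|),\qquad \omega(\rho)=\tfrac L2\rho^2+M\rho^{1+\nu}.\tag{1}$$

**Stationarity.** Following [3], let
$$\hat x=\arg\min_y\{f(y)+L\|y-x\|^2\},\qquad G(x)=2L(x-\hat x).$$
The vector $G(x)$ is the gradient of the Moreau envelope, and $G(x)\in\partial f(\hat x)$. If $f$ is $L$-smooth, then
$$\|\nabla f(x)\|\le\|G(x)\|+L\|x-\hat x\|=\tfrac32\|G(x)\|.\tag{2}$$

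## 3 Weighted AdaGrad with Momentum beyond Smoothness

Let $\{a_t\}$ be positive weights, $A_t=\sum_{i\le t}a_i$ and $\bar a_t=A_t/t$. Rescaling the weights does not change the method, so we take $a_1=1$.

> **Algorithm 1: AdaUSM [20].** Fix $x_1$, $\eta>0$, $\epsilon>0$, $0\le\mu<1$ and $0\le\lambda\le1/(1-\mu)$. Starting from $m_0=v_0=0$, compute for $t=1,2,\dots$
> $$v_t=v_{t-1}+a_tg_t^2,\qquad b_t=\sqrt{v_t/\bar a_t}+\epsilon,$$
> $$m_t=\mu m_{t-1}-\eta g_t/b_t,\qquad x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).$$

The choices $\lambda=0$ and $\lambda=1$ give AdaHB and AdaNAG. The choice $\mu=0$, $a_t\equiv1$ gives plain AdaGrad.

### 3.1 Main results

The proofs are in the supplementary material. Set
$$\tau=\frac1{1-\mu},\quad\gamma=\tau\eta,\quad B=\sigma\sqrt T+\epsilon,\quad r(\nu)=\max\Big\{\frac14,\frac{1+\nu}{6-2\nu}\Big\},$$
$$\Lambda=1+\log\bar a_T+d\log\Big(1+\frac{\sigma^2A_T}{d\epsilon^2}\Big),\qquad h=\gamma\sqrt{2\Lambda/T}.$$

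**Theorem 1.** *Assume (A0)–(A3), and let $\{a_t\}$ be non-decreasing. For an integer $w$ with $\tau\le w\le T/2$, define*
$$K_w=\min\big\{\sigma\tau h,\ M\big((\tau+\sqrt w)h\big)^{1+\nu}\big\},$$
$$C(T,w)=\frac{170B}{\gamma}\Big[\frac{\Delta+(L\gamma^2w+\sigma\gamma\sqrt w)\Lambda}{T}+\frac{K_w}{w}\Big].$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta^{2/3}$, the iterates of AdaUSM satisfy*
$$\min_{1\le t\le T}\|G(x_t)\|^2\le\frac{C(T,w)}{\delta}.$$
*If $A_T$ grows at most polynomially and $r=r(\nu)$, then $w=\lceil\tau+h^{2r-1}\rceil$ gives*
$$C(T,w)=O\Big(\frac{(\log T)^{r+1/2}}{T^{r}}\Big).$$

The integer $w$ belongs to the analysis only. Taking $\nu=0$ gives the rate $O((\log T)^{3/4}/T^{1/4})$ under (A0)–(A2) alone. Taking $M=0$ and $w=\lceil\tau\rceil\le2\tau$, and using (2), gives the smooth case.

**Corollary 1.** *In the setting of Theorem 1, let $f$ be $L$-smooth and $T\ge4/(1-\mu)$. With probability at least $1-\delta^{2/3}$,*
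$$\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{765B}{\delta T}\Big[\frac{(1-\mu)\Delta}{\eta}+\frac{L\eta\Lambda}{(1-\mu)^2}+\frac{\sigma\Lambda}{\sqrt{1-\mu}}\Big].$$

**Remark 1.** This recovers the rate and confidence level of [20, Theorem 1]. There the last two terms carry the factors $(1-\mu)^{-3}$ and $(1-\mu)^{-1}$.

The next two theorems show that the slower rates for $\nu<1$ are a property of the algorithm.

**Theorem 2.** *Fix any admissible $\eta,\epsilon,\mu,\lambda$, and let $a_t=t^\alpha$ with $\alpha\ge0$. There are constants $L,\sigma,c>0$ and a function $f:\mathbb R^3\to\mathbb R$ satisfying (A0) with the following property. When AdaUSM starts at $0$ and uses exact subgradients, $f$ is differentiable at every iterate and*
$$\|G(x_t)\|^2\ge c\,t^{-1/4}\qquad\text{for all }t\ge1.$$

**Theorem 3.** *Fix $\nu\in[0,1]$ and $\eta,\epsilon>0$. For every sufficiently large $T$ there are a function $f:\mathbb R^4\to\mathbb R$ and an oracle $g(x,\xi)$ that satisfy (A0)–(A3) with $L=1$, $\sigma=2$, $\Delta\le3/2$ and an absolute constant $M$, and for which plain AdaGrad started at $0$ obeys*
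$$\min_{1\le t\le T}\|G(x_t)\|^2\ge\frac{1}{8\,T^{r(\nu)}\log^6T}$$
*with probability $1-O(1/\log T)$.*

**Remark 2.** The exponent equals $1/4$ on all of $[0,1/3]$, so Hölder continuity begins to help only above $\nu=1/3$. The lower bounds concern hyperparameters that do not depend on $T$. We do not claim that the logarithmic factors are sharp.

## 4 Relationship with AdaGrad-Norm and the Descent Analysis

### 4.1 AdaGrad-Norm

The function of Theorem 2 is Lipschitz and weakly convex, so SGD and AdaGrad-Norm attain $O(\log T/\sqrt T)$ on it [3, 1]. They reach $\|G\|\le\varepsilon$ in $\tilde O(\varepsilon^{-4})$ iterations, whereas AdaUSM needs $\Omega(\varepsilon^{-8})$. In the example, two coordinates have learning rates of order $t^{-1/2}$ and the third has a learning rate of order $t^{-1/4}$. Their ratio is unbounded, which is the situation excluded in [1].

### 4.2 The descent analysis

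A one-step descent argument as in [20] pays $\omega(h)$ per iteration. Up to logarithms, this leaves an error of order $T^{-\nu/2}$, which does not vanish at $\nu=0$. Our exponent is larger for every $\nu<1$, because $r(\nu)-\nu/2\ge(1-\nu)^2/(6-2\nu)$.

We work instead with a randomly placed window of $w$ iterations. Weak convexity bounds the sum of the subgradients in the window, and this sum controls $G$ at the start of the window. No comparison between the learning rates of different coordinates is needed. Averaging gradients over short windows also underlies the online-to-non-convex conversion [2], where the algorithm is designed around the windows.

## 5 Conclusion

AdaUSM converges on every Lipschitz weakly convex problem that is bounded below, and it adapts to the regularity of the subgradients with the sharp exponent $r(\nu)$. Below full smoothness, coordinate-wise learning rates cost a polynomial factor in the worst case. The exact logarithmic factors and upper bounds for constrained problems remain open.

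# Supplementary Material

Section A contains three preliminary lemmas. Sections B, C and D prove Theorems 1, 2 and 3. Symbols introduced in those three sections are local to each.

## A Preliminary lemmas

**Lemma 1.** *Under (A0), for all $x,y$ and $u\in\partial f(y)$,*
$$\langle u,G(x)\rangle\ge\tfrac12\|G(x)\|^2-3L\sigma\|y-x\|.$$

*Proof.* Write $G=G(x)$ and $e=y-x$. Both $u$ and $G$ are subgradients, so their norms are at most $\sigma$. If $L\|e\|>\sigma/2$, the right side is below $-\sigma^2$ and the claim holds.

Otherwise, two applications of the left inequality in (1) give $\langle u-G,y-\hat x\rangle\ge-L\|y-\hat x\|^2$. Substituting $y-\hat x=e+G/(2L)$ yields
$$\langle u,G\rangle\ge\tfrac12\|G\|^2-2L\langle u,e\rangle-2L^2\|e\|^2\ge\tfrac12\|G\|^2-3L\sigma\|e\|.\qquad\square$$

For non-decreasing weights, $\bar a_t$ is non-decreasing and $1\le\bar a_t\le a_t$. With $\bar a_0=1$, define
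$$p_t=\frac{\gamma g_t}{b_t},\qquad q_t=\sum_{k=1}^d\frac{a_tg_{t,k}^2}{\epsilon^2+v_{t,k}}+\log\frac{\bar a_t}{\bar a_{t-1}}.$$
The next lemma is a variant of [20, Lemma 7].

**Lemma 2.** *Under (A2), $\|p_t\|^2\le\gamma^2q_t$ and $\mathbb E\sum_{t=1}^Tq_t\le\Lambda$.*

*Proof.* The first claim follows from $b_{t,k}^2\ge(\epsilon^2+v_{t,k})/\bar a_t$ and $\bar a_t\le a_t$. The inequality $1-1/x\le\log x$ gives
$$\sum_{t\le T}q_t\le\sum_k\log(1+v_{T,k}/\epsilon^2)+\log\bar a_T.$$
Now apply Jensen's inequality, using $\mathbb E\sum_kv_{T,k}\le\sigma^2A_T$. $\square$

**Lemma 3.** *Let $s\le t\le s'$ and $\hat b=\sqrt{v_{s-1}/\bar a_{s'}}+\epsilon$. For every coordinate $k$,*
$$0\le1-\frac{\hat b_k}{b_{t,k}}\le\Big(\sum_{j=s}^{s'}q_j\Big)^{1/2}.$$

*Proof.* The left inequality holds because $v_{t,k}$ and $\bar a_t$ are non-decreasing. Since $(\sqrt x-\sqrt y)^2\le x-y$ for $x\ge y\ge0$,
$$\Big(1-\frac{\hat b_k}{b_{t,k}}\Big)^2\le\frac{v_{t,k}/\bar a_t-v_{s-1,k}/\bar a_{s'}}{(\epsilon^2+v_{t,k})/\bar a_t}\le\frac{v_{t,k}-v_{s-1,k}}{\epsilon^2+v_{t,k}}+\Big(1-\frac{\bar a_t}{\bar a_{s'}}\Big).$$
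The first term is at most $\sum_{j=s}^ta_jg_{j,k}^2/(\epsilon^2+v_{j,k})$. The second is at most $\log(\bar a_{s'}/\bar a_t)$. $\square$

## B Proof of Theorem 1

Let $n=T-w+1\ge T/2$. Draw $s$ uniformly from $\{1,\dots,n\}$, independently of the run, and regard it as part of the initial history.

**Proposition.** *Under the assumptions of Theorem 1, $\big(\mathbb E\|G(x_s)\|^{4/3}\big)^{3/2}\le C(T,w)$.*

*Proof of Theorem 1 assuming the Proposition.* Markov's inequality gives $\mathbb P(\|G(x_s)\|^2>C(T,w)/\delta)\le\delta^{2/3}$, which proves the first claim.

If $A_T$ grows polynomially, then $\Lambda\asymp\log T$ and $h\asymp\sqrt{\log T/T}$. The stated $w\asymp h^{2r-1}$ is admissible for large $T$, and the first term in the bracket of $C(T,w)$ is $O(wh^2)=O(h^{1+2r})$. The second term has the same bound:

- If $\nu\le1/3$, then $K_w/w=O(h/w)=O(h^{3/2})$.
- If $\nu>1/3$, then $K_w/w=O(h^{1+\nu}w^{(\nu-1)/2})=O(h^{4/(3-\nu)})$.

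Hence $C(T,w)=O(\sqrt T\,h^{1+2r})$, as claimed. $\square$

**The window.** Let $I=\{s,\dots,s+w-1\}$. Below, "$t\in I$" means $t=s+j$ for a fixed offset $0\le j<w$. Write $[X]=(\mathbb E\|X\|^2)^{1/2}$, and put $p_i=0$ for $i\le0$. Averaging Lemma 2 over $s$ gives
$$[p_{s+j}]\le h\quad\text{for every integer }j<w,\qquad \mathbb E\sum_{t\in I}q_t\le wh^2/\gamma^2.\tag{3}$$

As in [8, 19], we remove the momentum by passing to $z_t=x_t+\mu(\tau-\lambda)m_{t-1}$. Then
$$z_{t+1}-z_t=\tau(m_t-\mu m_{t-1})=-p_t.$$
Moreover, $m_t=-(1-\mu)\sum_{j\ge0}\mu^jp_{t-j}$ and $0\le\mu(\tau-\lambda)\le\tau-1$. By (3) and Minkowski's inequality, for $t\in I$,
$$\begin{gathered}[x_t-z_t]\le(\tau-1)h,\qquad[z_{t+1}-x_t]\le\tau h,\\ [z_t-z_s]\le wh,\qquad[x_t-z_s]\le2wh,\qquad[x_t-x_s]\le3wh.\end{gathered}\tag{4}$$

Next we freeze the learning rate over the window. This is a multi-step form of the surrogate learning rate of [18]. Set
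$$\hat b=\sqrt{v_{s-1}/\bar a_{s+w-1}}+\epsilon,\qquad D=\gamma/\hat b,\qquad\hat B=\max\{B,\|\hat b\|_\infty\}.$$
These quantities are known before $g_s$ is drawn. For $t\in I$, put
$$\tilde g_t=(\hat b/b_t)g_t,\qquad\beta_t=\bar g_t-\mathbb E_t\tilde g_t.$$
Then $p_t=D\tilde g_t$ and $\|\tilde g_t\|\le\|g_t\|$. Lemma 3, (A2) and the Cauchy–Schwarz inequality give $\|\beta_t\|^2\le\sigma^2\mathbb E_t\sum_{j\in I}q_j$. Therefore
$$[\beta_t]\le\sigma\sqrt w\,h/\gamma.\tag{5}$$

We consider the two sums
$$S^{(1)}=\sum_{t\in I}\tilde g_t,\qquad S^{(2)}=\sum_{t\in I}\mathbb E_t\tilde g_t.$$

**Lemma 4.** *For at least one $S\in\{S^{(1)},S^{(2)}\}$,*
$$\frac{\mathbb E\|S\|_D^2}{2w^2}\le\frac{2\Delta}T+3Lwh^2+\frac{2\sigma\sqrt w\,h^2}\gamma+\frac{2K_w}w.$$

**Lemma 5.** *For both $S\in\{S^{(1)},S^{(2)}\}$,*
$$\frac{\mathbb E\|S\|_D^2}{2w^2}\ge\frac\gamma8\,\mathbb E\frac{\|G(x_s)\|^2}{\hat B}-\frac92Lwh^2-\frac{\sigma\sqrt w\,h^2}{2\gamma}.$$

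*Proof of the Proposition.* Combining the two lemmas and substituting $h^2=2\gamma^2\Lambda/T$, we get
$$\mathbb E\frac{\|G(x_s)\|^2}{\hat B}\le\frac8\gamma\Big[\frac{2\Delta+(15L\gamma^2w+5\sigma\gamma\sqrt w)\Lambda}T+\frac{2K_w}w\Big].$$
For each fixed $s$ we have $\mathbb E\sum_kv_{s-1,k}/\bar a_{s+w-1}\le\sigma^2T$. Hence $\mathbb E\|\hat b\|_\infty^2\le B^2$ and $\mathbb E\hat B^2\le2B^2$. As in [18], Hölder's inequality gives
$$\big(\mathbb E\|G(x_s)\|^{4/3}\big)^{3/2}\le(\mathbb E\hat B^2)^{1/2}\ \mathbb E\frac{\|G(x_s)\|^2}{\hat B}.$$
The result follows since $120\sqrt2<170$. $\square$

*Proof of Lemma 4.* Put $J=\sigma w^{3/2}h^2/\gamma$. For $i\le w$, Lemma 2 gives $\mathbb E\|z_i-x_1\|\le\gamma\sqrt{w\Lambda}$. So for $0\le j\le w$,
$$\begin{aligned}\mathbb E\big(f(z_s)-f(z_{s+j})\big)&=\frac1n\sum_{i=1}^j\mathbb E\big(f(z_i)-f(z_{n+i})\big)\\&\le\frac wn\big(\Delta+\sigma\gamma\sqrt{w\Lambda}\big)\le\frac{2w\Delta}T+J,\end{aligned}\tag{6}$$
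where we used $\Lambda\ge1$. We now prove the bound for $S^{(1)}$ with the first entry of the minimum defining $K_w$, and for $S^{(2)}$ with the second.

*The sum $S^{(1)}$.* Expanding the square gives
$$\tfrac12\|S^{(1)}\|_D^2=\sum_{t\in I}\big(\langle\tilde g_t,z_s-z_t\rangle+\tfrac12\langle\tilde g_t,p_t\rangle\big).$$
By weak convexity at $x_t$ and the Lipschitz property,
$$\langle\bar g_t,z_s-z_t\rangle\le f(z_s)-f(z_t)+2\sigma\|x_t-z_t\|+\tfrac L2\|x_t-z_s\|^2.$$
The vector $z_s-z_t$ is known before $g_t$ is drawn. Thus (4) and (5) give
$$\mathbb E\langle\tilde g_t,z_s-z_t\rangle\le\mathbb E\langle\bar g_t,z_s-z_t\rangle+J.$$
Also $\mathbb E\langle\tilde g_t,p_t\rangle\le\sigma h$. By (4) and (6), each of the $w$ summands has expectation at most
$$2w\Delta/T+2J+2Lw^2h^2+2\sigma\tau h.$$
Summing and dividing by $w^2$ proves the first bound.

*The sum $S^{(2)}$.* Split $z_s-z_{t+1}=U_t+N_t$, where
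$$U_t=\sum_{i=s}^t\mathbb E_ip_i=D\sum_{i=s}^t\mathbb E_i\tilde g_i,\qquad N_t=\sum_{i=s}^t(p_i-\mathbb E_ip_i).$$
Then $[U_t]\le wh$, and orthogonality of martingale differences gives $[N_t]\le\sqrt w\,h$. Expanding the square gives
$$\tfrac12\|S^{(2)}\|_D^2\le\sum_{t\in I}\langle\mathbb E_t\tilde g_t,U_t\rangle=\sum_{t\in I}\langle\bar g_t-\beta_t,U_t\rangle.$$

Apply (1) at $x_t$. Use the left inequality at the point $z_s-N_t=z_{t+1}+U_t$ and the right inequality at $z_{t+1}$. Subtracting,
$$\langle\bar g_t,U_t\rangle\le f(z_s-N_t)-f(z_{t+1})+\tfrac L2\|z_{t+1}-x_t+U_t\|^2+\omega(\|z_{t+1}-x_t\|).$$
Jensen's inequality gives $\mathbb E\,\omega(\|X\|)\le\omega([X])$. Since $\mathbb E_sN_t=0$, the right inequality of (1) at $z_s$ gives
$$\mathbb Ef(z_s-N_t)\le\mathbb Ef(z_s)+\omega(\sqrt w\,h).$$
Together with (4)–(6), this shows that
$$\mathbb E\langle\bar g_t-\beta_t,U_t\rangle\le2w\Delta/T+2J+2Lw^2h^2+\omega(\tau h)+\omega(\sqrt w\,h).$$
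The last two terms total at most $Lw^2h^2+M((\tau+\sqrt w)h)^{1+\nu}$. Summing and dividing by $w^2$ proves the second bound. $\square$

*Proof of Lemma 5.* Write $G=G(x_s)$. Since $D_k\ge\gamma/\hat B$ and $\|S-wG/2\|^2\ge0$,
$$\tfrac12\|S\|_D^2\ge\frac{\gamma w}{2\hat B}\Big(\langle S,G\rangle-\frac w4\|G\|^2\Big).$$
Both $G$ and $\hat B$ are known before $g_s$ is drawn. In the expectation of the right side we may therefore replace $S$ by $\sum_{t\in I}(\bar g_t-\beta_t)$. Lemma 1, together with $\|G\|\le\sigma$ and $\hat B\ge B$, gives
$$\tfrac12\mathbb E\|S\|_D^2\ge\frac{\gamma w^2}8\mathbb E\frac{\|G\|^2}{\hat B}-\frac{\gamma\sigma w}{2B}\sum_{t\in I}\mathbb E\big(3L\|x_t-x_s\|+\|\beta_t\|\big).$$
Now use (4), (5) and $\gamma\sigma/B\le h$. $\square$

## C Proof of Theorem 2

We first prescribe the gradients and then build a function that has them, in the spirit of the interpolation arguments of [16, 5]. For $x=(x^1,x^2,x^3)$ write
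$$y=(x^1-x^2)/2,\qquad u=(x^1+x^2)/2,\qquad z=x^3.$$
The variable $y$ will alternate between rest and oscillation, and each such cycle raises the function value. This gain pays for a steady descent in $u$, while $z$ keeps different cycles apart.

Constants may depend on the parameters of the algorithm and on a number $\kappa\in(0,1/2]$ chosen in Step 3. The constants $c_0$ and $C_0$ do not depend on $\kappa$.

**Step 1: the gradients.** Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_n|=2\lceil n^{1/3}\rceil$. For $t\in I_n$ we have $t\asymp n^{4/3}$ and $|I_n|\asymp t^{1/4}$. Let $Y_t=(-1)^t$ on the even-numbered blocks. Let $Y_t=0$ on the odd-numbered blocks and for $t\le0$.

Put $\vartheta=\lambda\mu/(1+\lambda\mu)\in[0,\mu]$ and $\rho_t=(1+\lambda\mu)\eta/b_t$. Unrolling the momentum gives
$$x_{t+1}-x_t=-\sum_{j=0}^{t-1}\pi_j\rho_{t-j}g_{t-j},\qquad\text{where}\quad\sum_{j\ge0}\pi_jX^j=\frac{1-\vartheta X}{1-\mu X}.\tag{7}$$
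Here $\pi_0=1$ and $0\le\pi_j\le\mu^j$. Define
$$\psi_t=Y_t-Y_{t+1}+(\mu-\vartheta)\sum_{j\ge0}\vartheta^j(Y_{t-j}-Y_{t-1-j}).$$
This applies the inverse of the series in (7) to $Y_t-Y_{t+1}$, so $\sum_j\pi_j\psi_{t-j}=Y_t-Y_{t+1}$. By telescoping, $\psi_t$ and its partial sums are bounded.

The sum over $j$ in the definition of $\psi_t$ equals $Y_t-(1-\vartheta)\sum_j\vartheta^jY_{t-1-j}$, which is within $1$ of $Y_t$. This gives the following bounds.

| | $t$ not last in its block | $t$ last in its block |
|---|---|---|
| odd block | $\lvert\psi_t\rvert\le1$ | $\lvert\psi_t\rvert\le2$ |
| even block | $\psi_tY_t\ge2$ | $\psi_tY_t\ge1$ |

Let $e_t=\kappa t^{-1/8}$ and $\zeta_t=\kappa t^{-1/4}$. Let $x_t$ be the iterates that AdaUSM produces from $x_1=0$ when it receives
$$g_t=(\psi_t-e_t,\ -\psi_t-e_t,\ -\zeta_t).$$

**Step 2: the trajectory.** Put $V_t=v_t/\bar a_t$. We have $\bar a_t\asymp t^\alpha$ and $\bar a_{t+1}/\bar a_t=1+O(1/t)$.

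For $k=1,2$, the numbers $|g_{t,k}|$ are bounded, and they are at least $1/2$ on even blocks. Hence $b_{t,k}\asymp\sqrt t$ and $V_{t+1,k}-V_{t,k}=O(1)$. The sequence $a_ie_i$ is monotone, so summation by parts gives
$$V_{t,1}-V_{t,2}=-\frac4{\bar a_t}\sum_{i\le t}a_ie_i\psi_i=O(1).$$
Thus $h_t=(\rho_{t,1}+\rho_{t,2})/2$ satisfies, uniformly in $\kappa$,
$$h_t\asymp t^{-1/2},\qquad|h_{t+1}-h_t|+|\rho_{t,1}-\rho_{t,2}|=O(t^{-3/2}).$$

For the third coordinate, $t\zeta_t^2\le V_{t,3}=O(\sqrt t)$. Since $\pi_j$ decays geometrically, (7) yields
$$\begin{gathered}y_{t+1}-y_t=h_t(Y_{t+1}-Y_t)+O(t^{-3/2}),\qquad|u_{t+1}-u_t|\le C_0t^{-5/8},\\ ct^{-1/2}\le z_{t+1}-z_t\le C_0t^{-1/2}.\end{gathered}\tag{8}$$

**Step 3: the function values.** Let $\varphi_1=0$. Let $\varphi_{t+1}-\varphi_t$ equal $2h_t$ if $t$ ends an odd block, $-h_t$ if $t$ ends an even block, and $0$ otherwise. Put
$$P_t=\sum_{j<t}\big(2e_j(u_{j+1}-u_j)+\zeta_j(z_{j+1}-z_j)\big),\qquad f_t=2\varphi_t-P_t.$$
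Over two consecutive blocks near $I_n$, the sequence $\varphi$ gains $(1+o(1))h_t\asymp n^{-2/3}$. Therefore $\varphi_t\ge c_0t^{1/4}-C$. By (8), $P_t\le12\kappa C_0t^{1/4}$. Fix $\kappa$ with $12\kappa C_0\le c_0$. Then $\inf_tf_t>-\infty$.

**Step 4: the interpolation inequality.** We claim that for all $t,i\ge1$,
$$E_{t,i}:=f_t+\langle g_t,x_i-x_t\rangle-f_i\le C\min\{|z_i-z_t|,\ |z_i-z_t|^2\}.\tag{9}$$
The increments of $f_t$ and $x_t$ are $O(t^{-1/2})=O(z_{t+1}-z_t)$, which proves the linear bound. If $i\notin[t/2,2t]$, then $|z_i-z_t|\ge c$, and the quadratic bound follows from the linear one.

Now let $i\in[t/2,2t]$. Since $|z_i-z_t|^2\ge c(i-t)^2/t$, it suffices to show that $E_{t,i}\le C(i-t)^2/t$. By (8),
$$y_i-y_t=h_t(Y_i-Y_t)+O(|i-t|t^{-3/2}),$$
$$P_i-P_t-2e_t(u_i-u_t)-\zeta_t(z_i-z_t)=O((i-t)^2t^{-3/2}).$$
Hence $E_{t,i}=2Z+O((i-t)^2t^{-3/2})$, where
$$Z=\varphi_t-\varphi_i+h_t\psi_t(Y_i-Y_t).$$
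If $i$ and $t$ lie in adjacent blocks, we may evaluate the one jump of $\varphi$ between them with $h_t$, at a cost of $O(|i-t|t^{-3/2})$. Up to this error, the table in Step 1 gives $Z\le0$ in each of the following cases.

- *$i$ and $t$ lie in the same block.* Here $\varphi_i=\varphi_t$ and $\psi_t(Y_i-Y_t)\le0$.
- *$i$ lies in the next block.* Here $Z/h_t$ equals $-2+\psi_tY_i$ if the block of $t$ is odd, and $1-\psi_tY_t$ if it is even.
- *$i$ lies in the previous block, and $t$ is not last in its block.* Here $Z/h_t$ equals $-1+\psi_tY_i$ if the block of $t$ is odd, and $2-\psi_tY_t$ if it is even.

In all remaining cases $|i-t|\ge ct^{1/4}$, and $\varphi$ has $O(|i-t|t^{-1/4})$ jumps between $i$ and $t$. So $Z\le C|i-t|t^{-3/4}\le C'(i-t)^2/t$. This proves (9).

**Step 5: the function.** Let $H(\xi)=\sqrt{1+\xi^2}-1$. Then $H(\xi)\asymp\min\{|\xi|,\xi^2\}$, $|H'|\le1$ and $0\le H''\le1$. By (9) we can choose $L>1$ with $E_{t,i}\le(L-1)H(z_i-z_t)$ for all $t,i$. Put $\sigma=L+\sup_t\|g_t\|$ and
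$$\ell_t(x)=f_t+\langle g_t,x-x_t\rangle-LH(z-z_t),$$
$$f(x)=\max\Big\{\inf_tf_t-\frac{\sigma^2}L,\ \sup_t\ell_t(x)\Big\}.$$
Each $\ell_t$ is $\sigma$-Lipschitz and $L$-weakly convex, and
$$\ell_i(x_t)\le f_t-H(z_t-z_i),\qquad\ell_t(x_t)=f_t.\tag{10}$$
Hence $f$ is finite and satisfies (A0). Since $z_i$ increases strictly to infinity, (10) shows that the supremum is locally a finite maximum, and that $f=\ell_t$ near $x_t$. Thus $\nabla f(x_t)=g_t$, and $\{x_t\}$ is the run of AdaUSM on $f$.

Finally, $\|\hat x_t-x_t\|\le\sigma/(2L)$, so the constant piece is not active at $\hat x_t$. If $\ell_i$ is active there, (10) gives $H(z_t-z_i)\le\sigma^2/L$, and then (8) gives $i\le Ct$. For each such $i$,
$$\langle\nabla\ell_i(\hat x_t),(1,1,0)\rangle=-2e_i\le-ct^{-1/8}.$$
The vector $G(x_t)\in\partial f(\hat x_t)$ is a convex combination of these gradients. Therefore $\|G(x_t)\|^2\ge c't^{-1/4}$. $\square$

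## D Proof of Theorem 3

We use the mechanism of Section C, with rare random jumps in place of the deterministic oscillation. The function built for a given $\nu$ will satisfy (A3) for all smaller exponents too. Since $r$ is constant on $[0,1/3]$, we may assume $\nu\ge1/3$.

We first work in coordinates $x=(y,u,z)\in\mathbb R^3$ with an oracle that sees the history, and we remove this dependence in Step 4. The constants $c,C$ depend only on $\eta$ and $\epsilon$, and $T$ is large.

**Step 1: the function.** Set
$$N=\log T,\quad R=T^{-1/(3-\nu)}N^{-3},\quad\kappa=R^\nu,\quad H=\kappa R,$$
$$\ell=N^2\sqrt H,\quad\zeta=\frac H{8\ell},\quad e=\sqrt{\zeta/N}.$$
Direct calculation gives $R\le\min\{\kappa,\ell\}$, $8\zeta\le\kappa$, and
$$H\sqrt T\le N^{-4},\qquad\frac\ell\zeta=8N^4,\qquad\frac{\ell}{R^2\sqrt T}\ge N^5,\qquad e^2\ge\frac{T^{-r(\nu)}}{8N^6}.\tag{11}$$

Let $\chi(a)=\max_{0\le\beta\le1}(\beta a-\beta^2/2)$. Its derivative is $1$-Lipschitz, equals $0$ for $a\le0$, and equals $1$ for $a\ge1$. Fix a smooth $4$-periodic function $k$ that equals $1$ on $[0,1]$, increases on $[1,2]$, equals $2$ on $[2,3]$, and decreases on $[3,4]$. Let $J(\theta)=\int_0^\theta\max\{k',0\}$, so that $J(\theta)\ge\theta/4-1$. Define
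$$F(x)=H\Big(\chi\big(|y|/R-k(z/\ell)\big)+J(z/\ell)\Big)-\zeta z-eu,\qquad f=\chi(F+2).$$
Then $f\ge0$, $f(0)=3/2$, and $\nabla f=\nabla F$ wherever $F\ge-1$. Moreover,
$$F(x)\ge\zeta z-eu-H,\tag{12}$$
$$\nabla F=\big(\kappa\chi'\operatorname{sign}y,\ -e,\ 8\zeta(J'-\chi'k')-\zeta\big).$$

The formula for the gradient shows that $\sup\|\nabla F\|=o(1)$. It also shows that, for an absolute constant $M$ and all $0\le\nu'\le\nu$,
$$\|\nabla F(x)-\nabla F(x')\|\le M\kappa\min\{1,\|x-x'\|/R\}\le M\|x-x'\|^{\nu'}.$$
Passing from $F$ to $f$ adds at most $\sup\|\nabla F\|^2\,\|x-x'\|$ to this bound. By the representation of $\chi$ as a maximum, $F$ and then $f$ are weakly convex with constant $O(H/\ell^2)=o(1)$. So (A0) and (A3) hold with $L=1$ and $\sigma=2$.

**Step 2: the oracle.** At time $t$, let $v$ be the accumulator of the $y$-coordinate before $g_t$ is drawn. Put $b=\sqrt v+\epsilon$ and $\theta_t=z_t/\ell\bmod4$. Let $T^*$ be the first time at which one of the following conditions fails:

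- (a) $F(x_t)\ge-1/2$.
- (b) $b\le N(1+\kappa\sqrt t+Ht)$.
- (c) $|y_t|\ge3R$ if $\theta_t\in[1,2)$, and $y_t=0$ if $\theta_t\in[3,4)$.

From time $T^*$ on, and after time $T$, the oracle returns the exact gradient. Consider a time $t\le T$ with $t<T^*$. Conditions (a) and (c) give $\partial_zf(x_t)=-\zeta$, and the oracle returns this value in the $z$-coordinate. Hence $z$ moves deterministically:
$$z_{t+1}-z_t=\pi_t:=\frac{\eta}{\sqrt t+\epsilon/\zeta}.$$
In the $u$-coordinate the oracle returns $-e\pm1$ with an independent fair sign.

In the $y$-coordinate we maintain the invariant
$$y_t=0\qquad\text{or}\qquad3R\le|y_t|\le3R+2\eta\kappa/b.\tag{13}$$
We describe the rule for $y_t\ge0$ and reflect it for $y_t<0$. An output $g$ moves $y_t$ to $y_t-P(g)$, where $P(g)=\eta g/(\sqrt{v+g^2}+\epsilon)$ is odd and strictly increasing.

Let $\Gamma=12Rb/\eta+4\kappa$. For large $T$ we have $\Gamma\le b$, so $P(\Gamma)\ge\eta\Gamma/(2b)\ge y_t+3R$. Thus
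$$g^0=P^{-1}(y_t),\qquad g^1=\max\{P^{-1}(y_t+3R),\ 2\kappa\}$$
both lie in $[0,\Gamma]$. The output $g^0$ leads to $0$. The output $g^1$ leads to a point at most $-3R$, whose modulus is at most $\max\{3R,P(2\kappa)\}$. So these outputs, and the output $0$, preserve (13) with the updated value of $b$. The rule is as follows.

- If $\theta_t\in[0,2)$ and $y_t=0$, return each of $\pm g^1$ with probability $\kappa/(2g^1)$, and $0$ otherwise.
- If $\theta_t\in[0,2)$ and $y_t>0$, use the distribution on $\{0,g^1\}$ with mean $\kappa$.
- If $\theta_t\in[2,4)$ and $y_t=0$, return $0$.
- If $\theta_t\in[2,4)$ and $y_t>0$, use the distribution with mean $\kappa$ on $\{0,g^0\}$ if $g^0\ge\kappa$, and on $\{g^0,g^1\}$ if $g^0<\kappa$.

In every case the mean is $\partial_yf(x_t)$. The second moment is at most $\kappa\Gamma=12Hb/\eta+4\kappa^2$, which is $o(1)$ by (b) and (11). Hence (A1) and (A2) hold.

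Call $\{|y|\ge3R\}$ the *target* while $\theta_t\in[0,2)$, and $\{y=0\}$ the target while $\theta_t\in[2,4)$. The rule never leaves the current target. From outside, it enters the target with probability at least $\kappa/\Gamma$ at each step.

**Step 3: $\mathbb P(T^*\le T)=O(1/N)$.** We bound the probability that each condition fails at a time $T^*\le T$.

*Condition (a).* Before $T^*$, each output in the $u$-coordinate has modulus in $[1/2,3/2]$. The $t$-th increment of $u$ therefore has conditional second moment at most $9\eta^2/t$. The step map of this coordinate is odd and has derivative at most $2\eta/\sqrt t$ on $[1-e,1+e]$. So the conditional mean of the increment is at most $2\eta e/\sqrt t$.

By Doob's inequality, with probability $1-O(1/N)$ we have $u_{t+1}\le4\eta e\sqrt t+N$ for all $t<\min\{T^*,T\}$. Also $z_{t+1}\ge t\pi_t\ge\eta(\sqrt t-\epsilon/\zeta)$. Since $e^2=\zeta/N$, (12) gives
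$$F(x_{t+1})\ge(1-4/N)\zeta z_{t+1}-4\eta\epsilon/N-eN-H\ge-1/2.$$

*Condition (b).* Let $W_t$ be the sum of the squared $y$-outputs at times $i\le\min\{t,T\}$ with $i<T^*$. The second moment bound gives
$$\mathbb EW_t\le t\big(4\kappa^2+12H(\epsilon+\sqrt{\mathbb EW_t})/\eta\big).$$
Hence $\sqrt{\mathbb EW_t}\le C(1+\kappa\sqrt t+Ht)$. If (b) fails at $T^*\in(2^{j-1},2^j]$, then
$$\epsilon+\sqrt{W_{2^j}}>\tfrac N2\big(1+\kappa2^{j/2}+H2^j\big).$$
By Markov's inequality this has probability $O(N^{-2})$. There are $O(N)$ values of $j$.

*Condition (c).* Before $T^*$, condition (b) and $R\le\kappa$ give $\Gamma/\kappa\le CN(1+R^2t)$. By (11),
$$\frac{\kappa}{\Gamma\pi_t}\ge\frac cN\cdot\frac{1/\zeta+\sqrt t}{1+R^2t}\ge\frac cN\min\Big\{\frac1\zeta,\frac1{R^2\sqrt T}\Big\}\ge\frac{cN^3}\ell.$$
Since $\pi_t\le\eta\zeta/\epsilon=o(\ell)$, the steps of a complete passage of $\theta_t$ through $[0,1)$ or $[2,3)$ satisfy $\sum\pi_t\ge\ell/2$. The probability of completing a given passage by time $T^*$ without reaching the target is therefore at most $\exp(-cN^3/2)$. A failure of (c) requires such a passage, and there are at most $T$ passages.

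This proves the claim of Step 3. On the event $T^*>T$, every $t\le T$ satisfies $F(\hat x_t)\ge F(x_t)-o(1)\ge-1$. The $u$-coordinate of $G(x_t)=\nabla f(\hat x_t)$ then equals $-e$. So $\|G(x_t)\|^2\ge e^2$, and (11) gives the stated bound.

**Step 4: removing the history.** The histories up to time $\min\{T^*,T+1\}$ form a finite tree. The children of each internal node come in equiprobable pairs that differ only in the sign of the noise in $u$.

Add a fourth coordinate on which $f$ does not depend. For each pair, let the oracle return in this coordinate the same sign times a number in $(0,1)$. Choose these numbers successively, starting at the root, so that all nodes have distinct fourth coordinates. This is possible because the step is strictly monotone in the output, so each choice must avoid only finitely many values.

The query point now determines the node. At the leaves and at all other points, let the oracle return $\nabla f$. The resulting oracle has the form $g(x,\xi)$, satisfies (A1) and (A2) with $\sigma=2$, and produces the same run in the first three coordinates. $\square$
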